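\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\ONE}{\textup{1-WL}}
\newcommand{\WL}{\textup{2-WL}}
\newcommand{\WLL}{\textup{2-WL}_L}
\newcommand{\FWL}{\textup{2-FWL}}
\newcommand{\FWLL}{\textup{2-FWL}_L}
\newcommand{\tA}{\mathscr{A}}
\newcommand{\tB}{\mathscr{B}}

\title{A Short Proof of the Two-Dimensional Weisfeiler-Lehman Hierarchy for Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link prediction with graph neural networks is limited by the Weisfeiler-Lehman (WL) test that the network simulates. Hu, Wang, Lin, Li and Zhang (2022) ranked $1$-WL and four two-dimensional tests by their power to discriminate links. Their argument unrolls the tests into infinite trees and compares the trees. In this paper, we prove their whole hierarchy directly from the update rules. We observe that the $1$-WL colors of a link's endpoints already obey the update rule of local $2$-WL. All inclusions between the five tests then follow from the same one-line induction, and all separations follow from two edgeless graphs and a hexagon. The proof uses no auxiliary structure and no outside result.
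\end{abstract}

\section{Introduction}

Link prediction asks which unobserved node pairs of a graph should be joined by an edge. A model can score two candidates differently only if it represents them differently, so it matters which links a model can tell apart.

For message passing graph neural networks (GNNs), the limit is set by the one-dimensional Weisfeiler-Lehman ($1$-WL) test \citep{xu2019,morris2019}. This test colors the two endpoints separately and misses even their common neighbors \citep{zhang2021}. \citet{hu2022} therefore built GNNs on four tests that color node pairs: plain $\WL$, Folklore $\FWL$, and their local versions $\WLL$ and $\FWLL$. Their main theoretical result (their Theorems 4.1--4.4 and Table 1) is the hierarchy
\begin{equation}\label{eq:main}
\ONE\sim\WLL,\qquad \WLL\prec\WL\prec\FWL,\qquad \WLL\prec\FWLL\prec\FWL,
\end{equation}
in which $\WL$ and $\FWLL$ are incomparable. Here $\sim$ means equal, and $\prec$ strictly smaller, link discriminating power.

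In this paper, we give a simpler proof of this result, for arbitrary node labels and for links in the same graph or in different graphs. It has three steps. First, one induction shows that discarding information from a test's messages cannot make the test stronger. Second, $1$-WL is local $2$-WL with a particular choice of hash functions, so it needs no induction of its own. Third, the two middle tests are incomparable, which forces every $\prec$ in (\ref{eq:main}) to be strict. The steps are stated in Section~\ref{sec:power} and proved in Appendices~\ref{app:incl} and~\ref{app:sep}, in about one page.

\section{Limitations of comparing tests through subtrees}

We first fix notation. A graph $G=(V,E,l)$ is finite and undirected, with node labels $l$. We write $N(v)$ for the neighbors of $v$, $\varepsilon(p,q)\in\{0,1\}$ for the indicator of $(p,q)\in E$, and $\ms{\cdots}$ for a multiset. The $1$-WL colors are $w^{(0)}=l$ and
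\begin{equation}\label{eq:1wl}
w^{(t+1)}(v)=f\big(w^{(t)}(v),S^{(t)}(v)\big),\qquad S^{(t)}(v)=\ms{w^{(t)}(u)\mid u\in N(v)},
\end{equation}
where $f$ is injective and is the same for all graphs.

The proof of \citet{hu2022} defines four families of infinite trees and an equivalence between trees. It relies on four correspondences between trees and tests, and then matches trees branch by branch in two inductions. The converse half of $\ONE\sim\WLL$ and the comparison of the two local tests are left to analogous arguments. Two more inclusions rest on one neighborhood containing another.

Removing the trees but keeping this plan would still leave six inclusions to be proved one at a time. Two of them pass between node colors and pair colors, and so look different from the rest. The definitions below make all six instances of one statement.

\section{Two-dimensional tests and their runs}\label{sec:tests}

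A \emph{link} is an ordered pair $(p,q)$ of nodes together with its graph, which we omit from the notation. A \emph{coloring} is a function defined on the links of all graphs. For colorings $x$ and $y$, we write $x\to y$ (``$x$ determines $y$'') if $y=\varphi\circ x$ for some function $\varphi$. Equivalently, any two links with the same $x$-color have the same $y$-color. We write $x\leftrightarrow y$ if each determines the other, that is, if $y$ is an injective function of $x$.

Given a coloring $c$, each two-dimensional test $\tA$ sends a \emph{message} $M_\tA(c)(p,q)$ to the link $(p,q)$:
\begin{align*}
M_{\FWL}(c)(p,q)&=\ms{(c(u,q),c(p,u))\mid u\in V},\\
M_{\FWLL}(c)(p,q)&=\ms{(c(u,q),c(p,u))\mid u\in N(q)\cup N(p)},\\
M_{\WL}(c)(p,q)&=\big(\ms{c(u,q)\mid u\in V},\ \ms{c(p,u)\mid u\in V}\big),\\
M_{\WLL}(c)(p,q)&=\big(\ms{c(u,q)\mid u\in N(q)},\ \ms{c(p,u)\mid u\in N(p)}\big).
\end{align*}
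The new color is an injective hash of the old color and the message. We leave the hash unspecified.

\begin{definition}[Run]
A run of $\tA$ is a sequence of colorings $c^{(0)},c^{(1)},\dots$ such that
\[
c^{(0)}(p,q)=\big(l(p),l(q),\varepsilon(p,q)\big),\qquad
c^{(t+1)}\leftrightarrow\big(c^{(t)},M_\tA(c^{(t)})\big)\quad\text{for all }t\ge0.
\]
\end{definition}

Following \citet{hu2022}, we assume that the link to be predicted is not observed. Thus a \emph{target} is a link with $\varepsilon(p,q)=0$. Our initial colors are those of their Section~3. Their appendix uses slightly different ones, which we cover in Appendix~\ref{app:conv}.

\begin{definition}[Link discriminating power; \citealp{hu2022}]
A test distinguishes two targets if it colors them differently in some iteration, where the $1$-WL color of $(p,q)$ is $(w^{(t)}(p),w^{(t)}(q))$. We write $\tA\preceq\tB$ if $\tB$ distinguishes any two targets that $\tA$ does. In that case we write $\tA\sim\tB$ if also $\tB\preceq\tA$, and $\tA\prec\tB$ otherwise.
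\end{definition}

\section{The hierarchy of $2$-WL tests for link prediction}\label{sec:power}

We now state the three steps and deduce the hierarchy, which is displayed in Table~\ref{tab:power}.

\subsection{Discarding information from messages cannot add power}

A global message becomes local when we filter it by the edge indicator. A Folklore message becomes plain when we forget how its colors are paired. This gives the following theorem.

\begin{theorem}\label{thm:forget}
Suppose that $\tA=\tB$ is one of the four two-dimensional tests, or that $(\tA,\tB)$ is one of
\[
(\WL,\FWL),\quad(\FWLL,\FWL),\quad(\WLL,\WL),\quad(\WLL,\FWLL).
\]
If $a$ is a run of $\tA$ and $b$ is a run of $\tB$, then $b^{(t)}\to a^{(t)}$ for all $t$. In particular, $\tA\preceq\tB$.
\end{theorem}

The proof is in Appendix~\ref{app:incl}. The case $\tA=\tB$ says that all runs of a test determine each other. We may therefore study a test through any run that we can write down.

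\subsection{$1$-WL is itself a run of local $2$-WL}

\begin{theorem}\label{thm:run}
The colorings $x^{(t)}(p,q)=\big(w^{(t)}(p),w^{(t)}(q),\varepsilon(p,q)\big)$ form a run of $\WLL$. Consequently, $\ONE\sim\WLL$.
\end{theorem}

The reason is that the $\WLL$ message for $x^{(t)}$ consists of $S^{(t)}(q)$ and $S^{(t)}(p)$, padded with values that the link already holds. The proof, also in Appendix~\ref{app:incl}, is this substitution.

\subsection{$2$-WL and local $2$-FWL are incomparable}

\begin{theorem}\label{thm:sep}
Neither $\WL\preceq\FWLL$ nor $\FWLL\preceq\WL$ holds.
\end{theorem}

Of these two tests, only $\WL$ sees isolated nodes elsewhere in the graph, and only $\FWLL$ sees common neighbors. Appendix~\ref{app:sep} gives the examples. The main theorem now follows.

\begin{theorem}[\citealp{hu2022}]\label{thm:main}
All the relations in \textup{(\ref{eq:main})} hold, and $\WL$ and $\FWLL$ are incomparable.
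\end{theorem}

\begin{proof}
Theorem~\ref{thm:run} gives the equivalence, and Theorem~\ref{thm:sep} the incomparability. Let $\tA,\tB$ be $\WL,\FWLL$ in either order. By Theorem~\ref{thm:forget}, both lie between $\WLL$ and $\FWL$. If $\tA\preceq\WLL$ then $\tA\preceq\tB$, and if $\FWL\preceq\tA$ then $\tB\preceq\tA$. Both conclusions are false, so $\WLL\prec\tA\prec\FWL$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
 & $\WLL$ & $\WL$ & $\FWLL$ & $\FWL$\\ \hline
$\ONE$ & $\sim$ & $\prec$ & $\prec$ & $\prec$\\
$\WLL$ & & $\prec$ & $\prec$ & $\prec$\\
$\WL$ & & & incomparable & $\prec$\\
$\FWLL$ & & & & $\prec$
\end{tabular}
\caption{The ten comparisons of \citet{hu2022}, read from row to column. Each is part of Theorem~\ref{thm:main} or follows from it by transitivity.}
\label{tab:power}
\end{table}

\section{Related Work}

The hierarchy is due to \citet{hu2022}, and we know of no other proof of it as a whole. The intuitions behind our steps are also theirs. They note that local neighborhoods lie inside global ones, that the two neighborhoods of $\WLL$ mirror those of $1$-WL, and that graph size and common neighbors separate the tests. Our contribution is the reduction of all the inclusions to one statement about runs, and of all the separations to one incomparability.

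Induction on color refinements is a standard technique. \citet{grohe2021} compares the plain and Folklore tests in every dimension, and remarks that a global test detects graph size where color refinement at a node does not. \citet{dawar2019} compare refinement operators through their stable partitions. Theorem~\ref{thm:forget} is an elementary form of the principle that natural transformations preserve bisimilarity \citep{rutten2000}.

The closest precedent for Theorem~\ref{thm:run} is Remark~1 of \citet{huangvillar2022}, who argue that within one graph plain $2$-WL performs $1$-WL in each coordinate. Our treatment of the hexagon follows their row-and-column calculation for regular graphs. In a similar spirit, \citet{yang2026} shows that coloring each edge by the stable colors of its endpoints gives an equitable partition of the line graph.

Other notions of locality lead to other hierarchies. The local $2$-WL of \citet{morris2020} moves an endpoint to one of its own neighbors, and so differs from $\WLL$. \citet{huang2023} study relational versions of that test for link prediction. \citet{zhang2023} use pebble games to separate localized Folklore tests from $\FWL$ on \emph{connected} graphs. That is a harder separation, which is not claimed by \citet{hu2022} or by us.

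\section{Conclusions}

We have proved the link discriminating hierarchy of \citet{hu2022} from the update rules alone. One induction and one substitution give every inclusion, and two small examples give every separation. The inclusions and the equivalence hold iteration by iteration, so they also apply to tests stopped at any common finite depth.

\appendix

\section{Proof of Theorem~\ref{thm:forget} and Theorem~\ref{thm:run}}\label{app:incl}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Since $b^{(t)}\to\cdots\to b^{(0)}\to\varepsilon$, each color of $b^{(t)}$ belongs only to edges or only to non-edges. Call those of the first kind \emph{edge colors}. We claim that $M_\tB(b^{(t)})\to M_\tA(b^{(t)})$. This is trivial if $\tA=\tB$. Otherwise we convert the message as follows.
\begin{center}
\begin{tabular}{ll}
$\FWL$ to $\WL$: & collect the first and the second coordinates separately;\\
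$\FWL$ to $\FWLL$: & keep the pairs that contain an edge color;\\
$\WL$ to $\WLL$: & keep the edge colors in each multiset;\\
$\FWLL$ to $\WLL$: & collect the coordinates separately, then keep the edge colors.
\end{tabular}
\end{center}
Now use induction on $t$, starting from $a^{(0)}=b^{(0)}$. If $a^{(t)}=\varphi\circ b^{(t)}$, then
\begin{equation}\label{eq:chain}
b^{(t+1)}\to\big(b^{(t)},M_\tB(b^{(t)})\big)\to\big(b^{(t)},M_\tA(b^{(t)})\big)\to\big(a^{(t)},M_\tA(a^{(t)})\big)\to a^{(t+1)}.
\end{equation}
The outer arrows hold by the definition of a run, the second is the claim, and the third applies $\varphi$ to every color.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
The coloring $x^{(0)}$ is the required initial one. Substituting $x^{(t)}$ into the message gives
\begin{equation}\label{eq:subst}
M_{\WLL}(x^{(t)})(p,q)=\big(\ms{(s,w^{(t)}(q),1)\mid s\in S^{(t)}(q)},\ \ms{(w^{(t)}(p),s,1)\mid s\in S^{(t)}(p)}\big).
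\end{equation}
The coordinates other than $s$ are constant or appear in $x^{(t)}(p,q)$. Hence, as functions of the link $(p,q)$,
\[
\big(x^{(t)},M_{\WLL}(x^{(t)})\big)\leftrightarrow\big(w^{(t)}(p),S^{(t)}(p),w^{(t)}(q),S^{(t)}(q),\varepsilon(p,q)\big)\leftrightarrow x^{(t+1)},
\]
where the last step is (\ref{eq:1wl}). So $x$ is a run of $\WLL$, and by Theorem~\ref{thm:forget} every run of $\WLL$ distinguishes the same links as $x$. On targets $\varepsilon=0$, so $x$ distinguishes exactly the targets that $1$-WL does.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\begin{proof}
All nodes below have the same label, so in each example the two targets start with the same color.

\emph{Edgeless graphs.} Take the target $(1,2)$ in the edgeless graphs on $\{1,2\}$ and on $\{1,2,3\}$. Every $\FWLL$ message is empty, so $\FWLL$ never distinguishes the two targets. The $\WL$ messages consist of multisets of size $2$ in one graph and of size $3$ in the other, so $\WL$ does.

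\emph{The hexagon.} Take the targets $(0,2)$ and $(0,3)$ in the cycle on $\mathbb{Z}_6$ with $i$ adjacent to $i\pm1$. Only $(0,2)$ has a common neighbor, so only its $\FWLL$ message contains a pair of two edge colors. Thus $\FWLL$ distinguishes the targets. For $\WL$, suppose that $c^{(t)}(p,q)$ depends only on $q-p$, as it does for $t=0$. Then all rows and columns of the matrix $c^{(t)}$ hold the same multiset, and all links of the hexagon receive the same message. So $c^{(t+1)}$ has the same color classes on the hexagon as $c^{(t)}$, and again depends only on $q-p$. No class is ever split, and $\WL$ does not distinguish the targets.
\end{proof}

\section{Extended discussion on initial colors}\label{app:conv}

The trees in the appendix of \citet{hu2022} depart from the convention of Section~\ref{sec:tests} in two ways. Neither affects Theorem~\ref{thm:main}.

\textbf{Different indicators.} The trees omit $\varepsilon$ from the initial color of $\WLL$, and add the indicator of $p=q$ for the other three tests. The proof of Theorem~\ref{thm:forget} needs only $b^{(0)}\to a^{(0)}$ and, when $\tA\ne\tB$, also $b^{(0)}\to\varepsilon$. Both still hold. In Theorem~\ref{thm:run} and its proof, delete the third coordinate of $x^{(t)}$. Appendix~\ref{app:sep} applies unchanged.

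\textbf{No indicators at the root.} The trees also hide both indicators at the root. For a target with $p\neq q$ both are zero, so nothing is lost. In general, a test then reports $l(p)$, $l(q)$ and the sequence of messages sent to $(p,q)$. The inclusions persist, because the two middle steps of (\ref{eq:chain}) also give $M_\tB(b^{(t)})\to M_\tA(a^{(t)})$. By (\ref{eq:1wl}) and (\ref{eq:subst}), the report of $\WLL$ determines, and is determined by, the sequence $(w^{(t)}(p),w^{(t)}(q))_{t\ge0}$. Finally, in each example of Appendix~\ref{app:sep}, one test always sends the two targets equal messages and the other does not.

\end{document}
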